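# Classification with Sinc Potential Rules: An Exact Threshold for Consistency

Claude

*Autonomous unpublished manuscript*

**Abstract**

A potential function classifier built from the product sinc potential, with one cut-off frequency shared by all $d$ coordinates, is consistent when the cut-off covers the spectra of the class densities. We determine how far consistency extends beyond band-limited densities when $d\ge2$ and the cut-off may be selected in any way. Consider feature densities with $\int p\,\theta(\ln(e+p))<\infty$, where $\theta$ is nondecreasing and $\theta(u)/u^{d-1}$ is nonincreasing. If $\int_1^\infty\theta(u)u^{-d}du$ converges, we construct a noise-free two-class problem in this family on which, for large samples, the error is at least $1/2-\epsilon$ at every cut-off simultaneously. If the integral diverges, hold-out selection is strongly consistent throughout the family, for any number of classes. The same test decides whether the cubic partial Fourier integrals of every such density have an almost everywhere convergent subsequence.

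*Keywords:* Potential function rules, sinc kernel, consistent classification rules, lower bounds, model selection, multiple Fourier integrals

## 1. Introduction

One of the oldest ways to classify an observation is to let every training example exert an influence on it and to report the class with the greatest total influence [1]. Such a classifier is called a *potential function rule* (PFR). Teng, Chen, and Dang [16] singled out the product sinc potential. They showed that for band-limited class densities, a fixed sinc potential reproduces the Bayes classifier. Its sample version then disagrees with that classifier with exponentially small probability at each point with a positive potential gap. They also noted that PFRs with regular kernels are universally consistent, and proposed a method for selecting a potential from data.

The sinc potential is not regular, since it changes sign and is not integrable. This article asks how much of its guarantee survives without the band limit, and how much classifier selection can recover.

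### *1.1. Sinc Estimates and Plug-In Rules*

Sinc density estimates have a well developed theory for square integrable densities [3, 7, 9]. Consistency of the related Fourier series classifiers was studied by Greblicki and Pawlak [8]; see also [4, Chapter 17]. Failure of a density estimate does not by itself imply failure of its plug-in rule, which uses only the order of the estimates. Inconsistency at every bandwidth is known for certain kernel interpolators [2], where it comes from fitting noise. Our example has deterministic labels.

### *1.2. A Historical Timeline of Convergence in Measure*

In one dimension, Kolmogorov's theorem implies that the Fourier partial sums of every integrable function converge in measure. In $d$ dimensions, the condition $L(\log L)^{d-1}$ suffices by iteration of one-dimensional estimates [18]. In 1986 and 1988, Getsadze [6] and Konyagin [10] showed that convergence in measure can fail without such a condition. In 1989, Konyagin [11] constructed an integrable function for which every subsequence of cubic partial sums is unbounded almost everywhere.

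The last result, which we know through later summaries, is the closest earlier work. The qualitative phenomenon in Theorem 2 should be credited to it. To our knowledge, the integral test, the positive result below $L(\log L)^{d-1}$, and the lower bound for classifiers are new.

### *1.3. An Overview of the Article*

For $d\ge2$ and the density families of Definition 2, we prove three things.

- *An integral test for class potentials.* On one side of the test, the class potentials converge to the weighted class densities along some sequence of cut-offs. On the other side, a class potential can tend to infinity in absolute value, in measure.
- *A lower bound for every selection method.* On the second side, there is a noise-free problem on which even the best cut-off is asymptotically almost as bad as tossing a coin.
- *The exact gain from selection.* Hold-out selection is consistent on the whole of the first side. Cut-offs prescribed in advance require $L(\log L)^{d-1}$.

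Section 2 treats class potentials, Section 3 the lower bound, and Section 4 classifier selection. Section 5 concludes. All proofs are in the Appendix.

## 2. Sinc Potential Rules and Their Class Potentials

### *2.1. The Rule and the Density Families*

Let $(\mathbf x,z)\in\mathbb R^d\times\{1,\dots,K\}$ be a random observation and its label. Write $q_k$ for the prior probability of class $k$ times its conditional density. The feature density is $p=\sum_kq_k$. The Bayes classifier maximizes $q_k(\mathbf x)$, and its error is denoted by $R^*$. For a *cut-off* $s>0$, set

$$D_s(t)=\frac{\sin(2\pi st)}{\pi t},\qquad \psi_s(\mathbf x)=\prod_{i=1}^dD_s(x_i).$$

This is the potential in equation (5) of [16].

**Definition 1 (Sinc Potential Rule).** *Given an i.i.d. sample $(\mathbf x_1,z_1),\dots,(\mathbf x_\ell,z_\ell)$, the rule predicts a class maximizing*

$$\phi_k(\mathbf x)=\frac1\ell\sum_{z_i=k}\psi_s(\mathbf x-\mathbf x_i).$$

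*Ties are broken arbitrarily. The probability of error, conditional on the sample, is $R_\ell(s)$.*

The expectation of $\phi_k$ is the class potential $\Pi_sq_k$, where $\Pi_sg=\psi_s*g$ is the partial Fourier integral of $g$ over $[-s,s]^d$. We grade densities by how much mass they place at large heights.

**Definition 2 (Gauge).** *A gauge is a nondecreasing function $\theta:[1,\infty)\to(0,\infty)$ such that $\theta(u)/u^{d-1}$ is nonincreasing. The family $\mathcal P_\theta$ consists of the probability densities on $\mathbb R^d$ with*

$$\int p(\mathbf x)\,\theta\big(\ln(e+p(\mathbf x))\big)\,d\mathbf x<\infty.$$

The gauge $\theta=1$ gives all densities, and $\theta(u)=u^{d-1}$ gives $L(\log L)^{d-1}$. Gauges thus describe the range between these two families. Put

$$\mathcal I(\theta)=\int_1^\infty\frac{\theta(u)}{u^d}\,du.$$

From now on, $Q=[0,1]^d$, and $|A|$ is the Lebesgue measure of a set $A$.

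### *2.2. An Integral Test*

**Theorem 1.** *Let $d\ge2$, let $\theta$ be a gauge with $\mathcal I(\theta)=\infty$, and let $p\in\mathcal P_\theta$. There is a sequence of powers of two, tending to infinity and depending on the distribution, along which $\Pi_sq_k\to q_k$ almost everywhere for every $k$.*

The reason is that the part of a density of height about $e^u$ can be strongly active on only about $u$ octaves of frequency. When $\mathcal I(\theta)=\infty$, there is too little mass at large heights to spoil every octave.

**Theorem 2.** *Let $d\ge2$ and let $\theta$ be a gauge with $\mathcal I(\theta)<\infty$. There is a density $\rho\in\mathcal P_\theta$, supported in $Q$, such that for every $t>0$,*

$$\lim_{s\to\infty}\big|\{\mathbf x\in Q:|\Pi_s\rho(\mathbf x)|\le t\}\big|=0.$$

The limit runs through all real $s$. In particular, no sequence of cut-offs tending to infinity gives a finite limit on a subset of $Q$ of positive measure.

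The density consists of clouds of narrow spikes. A cloud of $N$ spikes with total mass $w$ creates a potential of typical size $w(\ln N)^{d-1}$ for $N\le s\le N^2$. Successive clouds cover successive ranges of $s$.

## 3. A Lower Bound for All Cut-Offs

Theorem 2 does not yet defeat the classifier. A large potential could have the correct sign, a small cut-off could succeed, or a cut-off chosen after seeing the sample could exploit its fluctuations. The next result excludes all three possibilities.

**Theorem 3.** *Let $d\ge2$, let $\theta$ be a gauge with $\mathcal I(\theta)<\infty$, and let $0<\epsilon<1/2$. There is a two-class problem on $Q$, with $p\in\mathcal P_\theta$ and $R^*=0$, such that almost surely, for all sufficiently large $\ell$,*

$$\inf_{s>0}R_\ell(s)\ge\frac12-\epsilon.$$

The infimum is taken after the sample is drawn. The bound therefore covers leave-one-out selection, the margin criterion of [16] applied to sinc potentials, and an oracle that knows the distribution. A Gaussian PFR with suitably shrinking width has error tending to zero on the same problem [4, Chapter 10].

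The constant $1/2$ cannot be increased, because letting $s\to0$ gives the majority vote. The restriction $d\ge2$ is also necessary. For $d=1$, Kolmogorov's theorem gives consistency for every density when $s\to\infty$ and $s/\ell\to0$.

## 4. Consistency and Classifier Selection

The *hold-out rule* builds sinc potential rules from the first $\lceil\ell/2\rceil$ observations, for $s=2,4,\dots,2^\ell$. It returns one that makes the fewest errors on the remaining observations.

**Theorem 4.** *Let $d\ge2$ and let $\theta$ be a gauge with $\mathcal I(\theta)=\infty$. For every $K$ and every problem with $p\in\mathcal P_\theta$, the error of the hold-out rule converges to $R^*$ almost surely.*

The rule does not use $\theta$. By Theorems 3 and 4, it is consistent on every family $\mathcal P_\theta$ on which any method of choosing the cut-off is consistent. For comparison, we record the classification counterpart of the classical results on convergence in measure.

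**Theorem 5.** *Let $d\ge2$, let $\theta$ be a gauge, and let $(s_\ell)$ be a deterministic sequence of cut-offs.*

*(a) If $\lim_{u\to\infty}\theta(u)/u^{d-1}>0$, $s_\ell\to\infty$, and $s_\ell^d/\ell\to0$, then $\mathbb ER_\ell(s_\ell)\to R^*$ whenever $p\in\mathcal P_\theta$.*

*(b) If $\theta(u)/u^{d-1}\to0$, then for every $\epsilon>0$ some two-class problem with $p\in\mathcal P_\theta$ and $R^*=0$ has $\limsup_\ell\mathbb ER_\ell(s_\ell)\ge1/2-\epsilon$.*

Table 1 illustrates the results for $\theta(u)=u^{d-1}/(1+b+\ln u)^b$. This gauge requires $p(\ln p)^{d-1}/(\ln\ln p)^b$ to be integrable where $p$ is large.

Table 1: Methods that are consistent on the whole family.

| Exponent | Some prescribed sequence | Hold-out selection | Oracle selection |
|---|---|---|---|
| $b=0$ | yes | yes | yes |
| $0<b\le1$ | no | yes | yes |
| $b>1$ | no | no | no |

## 5. Conclusions

For $d\ge2$ and any gauge $\theta$, the sinc potential rule can be made consistent on $\mathcal P_\theta$ exactly when $\int_1^\infty\theta(u)u^{-d}du$ diverges. Selection extends consistency by an iterated logarithm beyond what prescribed cut-offs achieve. Past that point, all cut-offs can fail together. The counterexamples have unbounded densities, and the results concern one cut-off shared by all coordinates, as in [16].

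## Appendix A.

Constants $c,C>0$ depend only on $d$ unless indicated otherwise. We begin with notation and standard estimates.

For a gauge, put $a_n=2^{-n(d-1)}\theta(2^n)$. This sequence is nonincreasing, and $\mathcal I(\theta)<\infty$ if and only if $\sum a_n<\infty$. Also, $\theta(tu)\le t^{d-1}\theta(u)$ for $t\ge1$.

Let $\Pi_s^{(i)}$ be convolution with $D_s$ in coordinate $i$. It is a combination of two modulated Hilbert transforms. The theorems of M. Riesz and Kolmogorov [18] therefore give, uniformly in $s$ and for $1<r\le2$,

$$\|\Pi_s^{(i)}g\|_r\le\frac{C}{r-1}\|g\|_r,\qquad |\{|\Pi_s^{(i)}g|>t\}|\le\frac{C\|g\|_1}{t}.\tag{A.1}$$

Define the norm $\|g\|_*=\inf\{\|g'\|_1+\|g''\|_2:g=g'+g''\}$. Splitting $g$ at height $\|g\|_r$ shows that $\|g\|_*\le2\|g\|_r$ for $1\le r\le2$. By (A.1), every unit cube $Q'$ satisfies

$$|Q'\cap\{|\Pi_s^{(d)}g|>t\}|\le C\|g\|_*/t.\tag{A.2}$$

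We use a layer decomposition in the manner of Yano's extrapolation [17]. Given $p$, let $A_0=\{p\le e\}$ and $A_n=\{2^{n-1}<\ln p\le2^n\}$ for $n\ge1$. Put

$$r_n=1+2^{-n},\qquad m_n=e^{-2^n}+\int_{A_n}p.$$

If $p\in\mathcal P_\theta$, then $\sum\theta(2^n)m_n<\infty$. If $|g|\le p$ and $g_n=g1_{A_n}$, interpolation between $L^1$ and $L^\infty$ gives

$$\|g_n\|_{r_n}\le m_n(e^{2^n}/m_n)^{1-1/r_n}\le e^2m_n.\tag{A.3}$$

Finally, fix a smooth, real, even function $\hat v$, supported in $[-1,1]^d$ and equal to $1$ on $[-\frac12,\frac12]^d$. Let $V_s$ have Fourier multiplier $\hat v(\boldsymbol\omega/s)$. Set $\Delta_s=V_{2s}-V_s$ and $T_s=\Pi_s^{(1)}\cdots\Pi_s^{(d-1)}$. Since $\Pi_sV_{2s}=\Pi_s$ and $\Pi_sV_s=V_s$,

$$\Pi_sg-V_sg=\Pi_s^{(d)}T_s\Delta_sg.\tag{A.4}$$

For fixed $s$, the operator $V_s$ maps finite measures boundedly into $L^2$. This justifies the factorizations and termwise summations below.

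Theorem 1 rests on the following inequality. Its proof is a standard heat semigroup computation, as in Stein [15]. We include it because the exact power of $r-1$ matters.

**Lemma 1.** *If $g\ge0$ is bounded and integrable and $1<r\le2$, then*

$$\sum_{j\in\mathbb Z}\|\Delta_{2^j}g\|_r^2\le\frac C{r-1}\|g\|_r^2.$$

**Proof:** Assume $g\neq0$, and let $u_t>0$ solve the heat equation with initial value $g$. Integration by parts and Hölder's inequality give

$$-\frac d{dt}\|u_t\|_r^2=2(r-1)\|u_t\|_r^{2-r}\int u_t^{r-2}|\nabla u_t|^2\ge2(r-1)\|\nabla u_t\|_r^2.$$

Hence $\int_0^\infty\|\nabla u_t\|_r^2dt\le\|g\|_r^2/(2(r-1))$.

The multiplier of $\Delta_s$ is $b(\boldsymbol\omega/s)$, where $b$ is smooth, compactly supported, and zero near the origin. Thus $\Delta_sg=\sum_i\kappa_i*\partial_iu_t$, with

$$\hat\kappa_i(\boldsymbol\omega)=b(\boldsymbol\omega/s)\,e^{4\pi^2t\|\boldsymbol\omega\|^2}\frac{\omega_i}{2\pi\mathrm i\|\boldsymbol\omega\|^2}.$$

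For $1\le ts^2\le2$, scaling gives $\|\kappa_i\|_1\le C/s$. Therefore

$$\|\Delta_sg\|_r^2\le C\int_{s^{-2}}^{2s^{-2}}\|\nabla u_t\|_r^2\,dt.$$

These intervals are disjoint for $s=2^j$, and summation proves the lemma. □

**Proof of Theorem 1:** Let $g$ be one of the $q_k$. Fix $L\ge1$ and consider the $2^L$ cut-offs $s=2^j$ with $2^L<j\le2^{L+1}$. The kernel of $\Delta_s$ has $L^{r_L}$ norm at most $Cs^{d2^{-L}}\le C$. Apply (A.1) with exponent $r_n$ to each layer $n\le L$, and with exponent $r_L$ to the sum of the other layers. This gives

$$\|T_s\Delta_sg\|_*\le C\sum_{n\le L}2^{n(d-1)}\|\Delta_sg_n\|_{r_n}+C2^{L(d-1)}\sum_{n>L}m_n.$$

By Cauchy–Schwarz, Lemma 1, and (A.3), the average of $\|\Delta_sg_n\|_{r_n}$ over these cut-offs is at most $C2^{(n-L)/2}m_n$. So one of the cut-offs satisfies $\sum_k\|T_s\Delta_sq_k\|_*\le CKW_L$, where

$$W_L=\sum_{n\le L}2^{n(d-1)}2^{(n-L)/2}m_n+2^{L(d-1)}\sum_{n>L}m_n.$$

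Introduce the weights

$$\nu_L=2^{-L(d-1)}\big(\theta(2^L)-\theta(2^{L-1})\big)=a_L-2^{1-d}a_{L-1}.$$

They satisfy $0\le\nu_L\le a_L$. Moreover $\sum\nu_L=\infty$, because $d\ge2$ and $\sum a_L=\infty$. Using $a_L\le a_n$ for $L\ge n$, and telescoping the terms with $L<n$, we obtain

$$\sum_L\nu_LW_L\le\sum_nm_n\theta(2^n)\Big(\sum_{L\ge n}2^{(n-L)/2}+1\Big)<\infty.$$

Hence $\liminf W_L=0$. By (A.2) and (A.4), there is a sequence of cut-offs along which $\Pi_sq_k-V_sq_k\to0$ in measure on every unit cube, for all $k$. Also $V_sq_k\to q_k$ in $L^1$. A further subsequence converges almost everywhere. □

Three lemmas prepare the proof of Theorem 2. The use of random translates to produce divergence goes back to Stein [14].

**Lemma 2.** *Let $\mathbf y_1,\dots,\mathbf y_N$ be independent and uniform on $Q$, and let $\sigma:Q\to\{-1,1\}$ be measurable. Suppose that $\lambda=\min\{\ln N,\ln(s^d/N)\}\ge1$. For all $\mathbf x\in Q$, $b\in\mathbb R$, and $t\ge1$,*

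$$\Pr\Big[\Big|\frac1N\sum_{i=1}^N\sigma(\mathbf y_i)\psi_s(\mathbf x-\mathbf y_i)-b\Big|\le t\Big]\le\frac{Ct}{\lambda^{d-1}}.$$

**Proof:** By enlarging $C$, we may assume that $\lambda$ is large. Call the average $T$. Esseen's inequality [5] states that every real random variable $T$ satisfies

$$\sup_b\Pr[|T-b|\le t]\le Ct\int_{-1/t}^{1/t}|\mathbb Ee^{\mathrm i\tau T}|\,d\tau.$$

Fix $e^{-\lambda/2}\le|\tau|\le1$. Put $a=N/|\tau|$, $n=\lfloor\log_2a\rfloor$, and $X=\sigma(\mathbf y_1)\psi_s(\mathbf x-\mathbf y_1)/a$. Since $a\ge e^\lambda$ and $s^d/a\ge e^{\lambda/2}$, the number $n/d$ lies in $[2,\log_2s]$, at distance at least $\lambda/(3d)$ from both ends. Consequently there are at least $c\lambda^{d-1}$ integer tuples with

$$2\le n_i\le\log_2s,\qquad n_1+\dots+n_d=n.$$

Indeed, the first $d-1$ entries may be chosen freely within $\lambda/(3d^2)$ of $n/d$.

For each tuple, $Q$ contains a box with side lengths $2^{-n_i}$ on which $2^{-n_i}<|x_i-y_i|\le2^{1-n_i}$. These boxes are disjoint. Each side has length at least $1/s$, so $|\sin(2\pi s(x_i-y_i))|\ge1/2$ on at least a third of it. Thus $c\le|X|\le1$ on a part of each box of volume at least $3^{-d}2^{-n}$. It follows that

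$$\alpha:=\mathbb E(1-\cos X)\ge c\lambda^{d-1}/a.$$

On the other hand, $|\psi_s(\mathbf x-\mathbf y)|\le\prod|x_i-y_i|^{-1}$, so $\mathbb E\min(1,|X|)\le\mathbb E|X|^{3/4}\le Ca^{-3/4}$. For large $\lambda$, this gives $\alpha\le1$ and $(\mathbb E\sin X)^2\le\alpha/2$. Hence $|\mathbb Ee^{\mathrm iX}|^2\le1-\alpha/2$, and

$$|\mathbb Ee^{\mathrm i\tau T}|\le e^{-N\alpha/4}\le\exp(-c|\tau|\lambda^{d-1}).$$

Esseen's bound is therefore at most $Ct(e^{-\lambda/2}+\lambda^{1-d})\le C't\lambda^{1-d}$. □

**Lemma 3.** *Let $\mu_0,\dots,\mu_N$ be signed measures on $Q$ of total variation at most $1$, with $\mu_0$ fixed and the others random and independent. Let $\zeta:Q\times\mathbb R\to[0,1]$ be measurable and $1$-Lipschitz in its second argument. Put*

$$G_s=\psi_s*\Big(\mu_0+\frac1N\sum_{i=1}^N\mu_i\Big),\qquad Z_s=\int_Q\zeta(\mathbf x,G_s(\mathbf x))\,d\mathbf x.$$

*For $N\ge C$,*

$$\Pr\Big[\sup_{1\le s\le N^2}|Z_s-\mathbb EZ_s|>N^{-1/4}\Big]\le e^{-N^{1/3}}.$$

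**Proof:** McDiarmid's inequality [12] states that a function of $N$ independent variables, which changes by at most $\beta$ when one variable is replaced, deviates from its mean by $t$ or more with probability at most $2\exp(-2t^2/(N\beta^2))$.

For $\mathbf y\in Q$, we have $\int_Q|\psi_s(\mathbf x-\mathbf y)|d\mathbf x\le C\ln^d(2+s)$. So we may take $\beta=C(\ln N)^d/N$. For fixed $s$, a deviation of $N^{-1/4}/2$ then has probability at most $2\exp(-cN^{1/2}/\ln^{2d}N)$.

Take a union bound over a grid in $[1,N^2]$ of spacing $N^{-2d}$. Since $|\partial_s\psi_s|\le2d(2s)^{d-1}$, both $Z_s$ and its mean vary by at most $CN^{-2}$ between grid points. □

Write $N_n=2^{2^n}$. For a set $I$ of positive integers, let $\Omega_I=\bigcup_{n\in I}[N_n,N_n^2]$.

**Lemma 4.** *Let $I$ be infinite with $\sum_{n\in I}a_n<\infty$, and let $\eta>0$. There is a density $\rho\in\mathcal P_\theta$ on $Q$ with $|\{\rho>0\}|\le\eta$, such that $|\Pi_s\rho|\to\infty$ in measure on $Q$ as $s\to\infty$ in $\Omega_I$.*

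**Proof:** Choose $1\le b_n\le n$ with $b_n\to\infty$ and $\sum_Ia_nb_n<\infty$. Put $w_n=b_n2^{-n(d-1)}$. After discarding finitely many elements of $I$, we have $\sum_Iw_n\le1$, $\sum_I1/N_n\le\eta$, and $w_n\ge1/N_n$ on $I$.

For $n\in I$, divide $Q$ into cubes of side $\delta_n=N_n^{-2d-3}$. Draw $N_n$ uniform points, with all draws independent. For each point, spread mass $w_n/N_n$ uniformly over the cube containing it. Call the resulting function $\rho_n$, and let $\rho=\sum_I\rho_n$.

We first check integrability. Since $|\{\rho_n>0\}|\le1/N_n$, we have $|\{\rho>0\}|\le\eta$, and almost every point lies in only finitely many of these sets. Where $\rho_n>0$,

$$\rho_n\ge N_n^{-2}\delta_n^{-d}\ge\delta_n^{-d/2}=\delta_{n-1}^{-d}\ge\sum_{j<n}\rho_j.$$

Thus, if $n$ is the last index with $\rho_n(\mathbf x)>0$, then $\rho(\mathbf x)\le2\rho_n(\mathbf x)$ and $\ln(e+\rho(\mathbf x))\le C2^n$. For every outcome of the draws,

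$$\int\rho\,\theta(\ln(e+\rho))\le C\sum_Iw_n\theta(2^n)=C\sum_Ia_nb_n<\infty.$$

Now fix a large $n\in I$, condition on all other clouds, and let $N_n\le s\le N_n^2$. Take a $1$-Lipschitz function $\zeta_0$ with $1_{[-1,1]}\le\zeta_0\le1_{[-2,2]}$, and set

$$Z_s=\int_Q\zeta_0\big(\Pi_s\rho/\sqrt{b_n}\big).$$

Replacing the spikes of $\rho_n$ by point masses at the drawn points changes $\Pi_s\rho$ by at most $Cs^{d+1}\delta_n\le1$. Lemma 2 applies with $\lambda=\ln N_n$ and $t=3\sqrt{b_n}/w_n$, and gives

$$\mathbb EZ_s\le\frac{C\sqrt{b_n}}{w_n2^{n(d-1)}}=\frac C{\sqrt{b_n}}.$$

By Lemma 3 and the Borel–Cantelli lemma, almost surely, for all large $n\in I$,

$$\sup_{N_n\le s\le N_n^2}\big|Q\cap\{|\Pi_s\rho|\le\sqrt{b_n}\}\big|\le Cb_n^{-1/2}+N_n^{-1/4}.$$

Fix such an outcome and divide $\rho$ by its integral. This preserves all the required properties. □

**Proof of Theorem 2:** Apply Lemma 4 with $I=\{1,2,\dots\}$, for which $\Omega_I=[4,\infty)$. □

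We turn to classifiers. With labels $z_i\in\{-1,1\}$, the rule follows the sign of $G_s=\psi_s*\mu$, where $\mu=\ell^{-1}\sum z_i\delta_{\mathbf x_i}$. Put $h=1/(2s)$ and

$$\widetilde G_s(\mathbf x)=G_s(\mathbf x)+G_s(\mathbf x+h\mathbf e_1),$$

$$B_s=\{\mathbf x\in Q:\operatorname{sgn}G_s(\mathbf x+h\mathbf e_1)\ne-\operatorname{sgn}G_s(\mathbf x)\}.$$

For every $t>0$,

$$B_s\subset\{|G_s|\le t\}\cup\{|\widetilde G_s|>t\}.\tag{A.5}$$

Adding values half a period apart is Rogosinski's device [13]. Here it removes one logarithm, which forces a large potential to alternate in sign.

**Lemma 5.** *(a) Suppose that $\sum2^{n(d-2)}m_n<\infty$. There is $C_p\ge1$, depending only on $d$ and $p$, such that for all $s,t>0$ and all $\ell$,*

$$\mathbb E\big|Q\cap\{|\widetilde G_s|>t\}\big|\le\frac{C_p}t\ln^{d-2}(e+s^d/\ell).$$

*(b) For every sample and every $s>0$, $|B_s|\le2\ell/s$.*

**Proof:** (a) The function

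$$D_s(u)+D_s(u+h)=\frac{h\sin(2\pi su)}{\pi u(u+h)}$$

has a finite $L^1$ norm that does not depend on $s$. Let $U$ be convolution with it in the first coordinate, followed by $\Pi_s^{(i)}$ for $2\le i\le d-1$. Then $\widetilde G_s=\Pi_s^{(d)}UV_{2s}\mu$. By (A.1), $U$ has norm at most $C(r-1)^{2-d}$ on $L^r$ for $1<r\le2$.

Let $g=q_+-q_-$, and write $V_{2s}\mu=\sum_nV_{2s}g_n+\xi$ with $\xi=V_{2s}(\mu-g)$. Then $\|\xi\|_1\le C$ and $\mathbb E\|\xi\|_2^2\le Cs^d/\ell$. Put $\Lambda=\ln(e+s^d/\ell)$ and $r=1+1/\Lambda$. Interpolation and Jensen's inequality give $\mathbb E\|\xi\|_r\le C(e+s^d/\ell)^{1-1/r}\le Ce$. Together with (A.3), this yields

$$\mathbb E\|UV_{2s}\mu\|_*\le C\sum_n2^{n(d-2)}m_n+C\Lambda^{d-2}.$$

Now apply (A.2).

(b) Fix $x_2,\dots,x_d$ and an offset $a\in[0,h)$ such that no point $a+nh$, $n\in\mathbb Z$, is the first coordinate $x_{i1}$ of an observation. Then

$$G_s(a+nh,x_2,\dots,x_d)=(-1)^nH(a+nh),\qquad H(u)=\sum_{i=1}^\ell\frac{c_i}{u-x_{i1}},$$

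with real coefficients $c_i$ independent of $n$. The function $H$ either vanishes identically or has at most $2\ell$ zeros and poles in total. So its signs at $a+nh$ and $a+(n+1)h$ differ for at most $4\ell$ values of $n$. Integration over $a,x_2,\dots,x_d$ gives $|B_s|\le4\ell h$. □

**Lemma 6.** *Let $I$ be infinite with $\sum_Ia_n<\infty$, let $s_*>0$, and let $0<\epsilon<1/2$. There is a two-class problem on $Q$, with $p\in\mathcal P_\theta$ and $R^*=0$, such that almost surely, for all large $\ell$,*

$$R_\ell(s)\ge\tfrac12-\epsilon\quad\text{for all }s\in(0,s_*]\cup\Omega_I.$$

**Proof:** Adding $u^{d-2}$ to $\theta$ preserves the hypotheses and can only shrink $\mathcal P_\theta$. So assume $\theta(u)\ge u^{d-2}$, which makes Lemma 5(a) available. Put $\eta=\epsilon/6$, take $\rho$ from Lemma 4, and let

$$E=\{\rho>0\},\qquad p=\eta\rho+(1-\eta)1_Q\in\mathcal P_\theta.$$

Let $\chi_j(\mathbf x)=\operatorname{sgn}\sin(2\pi jx_2)$, where the integer $j$ will be chosen in Step 3. Give $\mathbf x$ the label $z(\mathbf x)=1$ on $E$ and $z(\mathbf x)=\chi_j(\mathbf x)$ elsewhere. Then $R^*=0$.

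Since $\mu\ne0$, the analytic function $\hat\mu$ cannot vanish on a cube. So every $G_s$ is a nonzero analytic function, and ties occur only on a null set. Define

$$J_s=\int_Q\chi_j\operatorname{sgn}G_s,\qquad e_s=|Q\cap\{\chi_jG_s<0\}|=\frac{1-J_s}2.$$

We have

$$R_\ell(s)\ge e_s-2\eta,\qquad |J_s|\le|B_s|+h.\tag{A.6}$$

The first inequality uses $|E|\le\eta$. For the second, $\chi_j$ does not depend on $x_1$, so translating $G_s$ by $h\mathbf e_1$ changes $J_s$ by at most $2h$. The original and translated integrands cancel outside $B_s$.

*Step 1: intermediate cut-offs.* Put $M=s^d/\ell$ and $t=C_p\eta^{-1}\ln^{d-2}(e+M)\ge1$. By Lemma 5(a), $\mathbb E|Q\cap\{|\widetilde G_s|>t\}|\le\eta$. We claim that there is $s_0\ge\max(s_*,1/\eta)$, independent of $j$, such that for all large $\ell$,

$$\mathbb E|Q\cap\{|G_s|\le t\}|\le\eta\quad\text{for all }s\in\Omega_I\cap[s_0,\ell^2].\tag{A.7}$$

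First suppose that $M\ge M_0$, for a constant $M_0$ to be chosen. Condition on which observations come from the uniform component of $p$, and on the values of all the others. With probability tending to one, the number $N$ of uniform observations is at least $\ell/2$. Since $M\le\ell^{2d-1}$, we then have $\min\{\ln N,\ln(s^d/N)\}\ge c\ln M$. Lemma 2 bounds the conditional probability of $|G_s(\mathbf x)|\le t$ by $Ct/\ln^{d-1}M$. This is at most $\eta/2$ when $M_0$ is large enough in terms of $d$, $C_p$, and $\eta$.

Next suppose that $M<M_0$. Then $t$ is at most a constant $t_0$. Write

$$G_s=\eta\Pi_s\rho+H_s,\qquad H_s=(1-\eta)\Pi_s(z1_Q)+(G_s-\mathbb EG_s).$$

Since $\|\psi_s\|_2^2=(2s)^d$, we have $\mathbb E\|H_s\|_2\le1+(2^dM_0)^{1/2}$. So $\mathbb E|Q\cap\{|H_s|>t_1\}|\le\eta/2$ for a constant $t_1$ independent of $j$. By Lemma 4, we may choose $s_0$ so that

$$|Q\cap\{\eta|\Pi_s\rho|\le t_0+t_1\}|\le\eta/2$$

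for all $s\ge s_0$ in $\Omega_I$. This proves (A.7).

For the cut-offs in (A.7), inclusion (A.5) gives $\mathbb E|B_s|\le2\eta$. Then (A.6) gives $\mathbb Ee_s\ge1/2-2\eta$. Set

$$Z_s=\int_Q\min\{1,[-\chi_jG_s]_+\}.$$

We have $e_s\ge Z_s\ge e_s-|Q\cap\{|G_s|\le1\}|$, so $\mathbb EZ_s\ge1/2-3\eta$. By Lemma 3 and the Borel–Cantelli lemma, almost surely, for all large $\ell$, we have $e_s\ge1/2-4\eta$ throughout $\Omega_I\cap[s_0,\ell^2]$.

*Step 2: large cut-offs.* For $s\ge\ell^2$, Lemma 5(b) and (A.6) give $|J_s|\le3/\ell$ for every sample.

*Step 3: small cut-offs.* The kernel $(2s)^{-d}\psi_s(\mathbf x-\mathbf y)$ extends continuously to $[0,s_0]\times Q\times Q$, with value $1$ at $s=0$. Integrate it in $\mathbf y$ against

$$zp=p1_E+(1-\eta)\chi_j1_{Q\setminus E}$$

to obtain $\Psi_j(s,\mathbf x)$, and against $p1_E$ to obtain $\Psi(s,\mathbf x)$. Since $\int\chi_jf\to0$ for every integrable $f$, equicontinuity gives $\Psi_j\to\Psi$ uniformly.

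Each $\Psi(s,\cdot)$ is nonzero almost everywhere. For $s=0$ it is a positive constant. For $s>0$ it is analytic, with a Fourier transform that is nonzero near the origin.

We claim that some $j$ has the following property: whenever $s\in[0,s_0]$ and $H$ is measurable,

$$\sup_Q|H-\Psi_j(s,\cdot)|\le1/j\quad\Longrightarrow\quad\Big|\int_Q\chi_j\operatorname{sgn}H\Big|\le\eta.$$

Otherwise, choose a violating pair $(s_j,H_j)$ for each $j$, and pass to a subsequence with $s_j\to s$. Then $H_j\to\Psi(s,\cdot)$ uniformly, so $\operatorname{sgn}H_j\to\operatorname{sgn}\Psi(s,\cdot)$ in $L^1(Q)$. This forces $\int_Q\chi_j\operatorname{sgn}H_j\to0$, a contradiction.

Fix such a $j$. By the strong law and equicontinuity, $(2s)^{-d}G_s\to\Psi_j(s,\cdot)$ almost surely, uniformly on $(0,s_0]\times Q$. Hence, for all large $\ell$, we have $|J_s|\le\eta$ for every $s\le s_0$.

The three steps give $e_s\ge1/2-4\eta$ on $(0,s_*]\cup\Omega_I$, almost surely for all large $\ell$. By (A.6), $R_\ell(s)\ge1/2-6\eta$ there. □

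**Proof of Theorem 3:** Apply Lemma 6 with $I=\{1,2,\dots\}$ and $s_*=4$. □

**Proof of Theorem 4:** The usual comparison for plug-in rules gives

$$R_\ell(s)-R^*\le\int\min\Big\{p,\,2\max_k|\phi_k-q_k|\Big\}.\tag{A.8}$$

Fix $\epsilon>0$. By Theorem 1 and dominated convergence, some power of two $s$ satisfies

$$\int\min\Big\{p,\,2\max_k|\Pi_sq_k-q_k|\Big\}\le\epsilon.$$

For this $s$, the strong law, Fubini's theorem, and (A.8) give $\limsup_\ell R_\ell(s)\le R^*+\epsilon$ almost surely. This cut-off is among the candidates for all large $\ell$.

By Hoeffding's inequality, the probability that any candidate's hold-out error differs from its true error by more than $\epsilon$ is at most $2\ell\exp(-2\lfloor\ell/2\rfloor\epsilon^2)$. These probabilities are summable. The error of the selected rule therefore has upper limit at most $R^*+3\epsilon$ almost surely. Let $\epsilon\to0$ along a sequence. □

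**Proof of Theorem 5:** (a) Here $\sum2^{n(d-1)}m_n<\infty$. For $g=q_k$,

$$\|T_s\Delta_sg\|_*\le C\sum_n2^{n(d-1)}\|\Delta_sg_n\|_{r_n}.$$

Each term tends to zero as $s\to\infty$, and is at most $C2^{n(d-1)}m_n$ by (A.3). So the sum tends to zero. By (A.2) and (A.4), $\Pi_sq_k\to q_k$ locally in measure. Also, $\mathbb E\|\phi_k-\Pi_sq_k\|_2^2\le(2s)^d/\ell$. Take expectations in (A.8) and apply dominated convergence.

(b) Here $a_n\to0$, and we may assume $\epsilon<1/2$. If $(s_\ell)$ is unbounded, infinitely many intervals $[N_n,N_n^2]$ contain one of its terms. Choose an infinite set $I$ of these indices with $\sum_Ia_n<\infty$, and take $s_*=1$. If $(s_\ell)$ is bounded, take $s_*=\sup s_\ell$ and any infinite $I$ with $\sum_Ia_n<\infty$. In both cases, $s_\ell\in(0,s_*]\cup\Omega_I$ for infinitely many $\ell$. Lemma 6 and Fatou's lemma along this subsequence give the result. □
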